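\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{desideratum}{Desideratum}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gY}{\mathcal{Y}}
\newcommand{\gZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{On the Identifiability of Latent Actions\\ under Partial Observability}
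\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when discrete actions can be recovered from unlabeled video that shows only part of the state. The usual remedy, a window of context frames, breaks the identifiability of latent action policy learning: optimal codes can mix actions taken at different times. We prove that a recurrent world model with a connected, stationary latent space cannot do this. For almost every nonlinear system whose hidden transitions determine the action, any such model that fits short clips to within a fixed tolerance recovers the actions \emph{exactly}, up to one relabeling and one delay. The tolerance does not depend on the capacity of the model, which gives a guarantee from finitely many corrupted clips. The result requires more than four visible dimensions per dimension of process noise, and this threshold is sharp. For noise-free dynamics in dimension $n$, one pixel and clips of $2n+3$ frames suffice.
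\end{abstract}

\section{Introduction \& background}\label{sec:intro}

\emph{Latent action policy learning} (LAPO) \cite{lapo} extracts action labels from video that has none. An \emph{inverse dynamics model} (IDM) assigns a discrete code to each transition, and a \emph{forward dynamics model} (FDM) must reproduce the video from these codes. A few labeled transitions then serve to translate codes into actions. This works only if a code has the same meaning wherever it occurs.

Lachapelle \cite{lachapelle} gave conditions under which it does, assuming that the next observation is a deterministic function of the current one and the action. The argument is topological: a continuous IDM with discrete values is constant on connected sets. Schur \cite{schur} allows random transitions, given several sufficiently diverse demonstrators. Both results require the observation to be a Markov state.

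A frame is rarely a Markov state. It hides velocities and occluded objects, and an action may take several frames to become distinguishable. Practical systems therefore read a window of frames \cite{lapo,genie,vpt}. But a window reveals earlier actions, so the set of possible windows is disconnected. The codes can then be scrambled across time at no cost in the objective (Example~\ref{ex:window}). We ask whether actions remain identifiable in this setting, and by which models.

The closest results come from dynamical systems. Takens' theorem reconstructs a hidden state from consecutive measurements \cite{takens,syc}, and Stark et al.\ \cite{stark} extend it to forced systems, one input sequence at a time. Alexander et al.\ \cite{alexander} separate the unknown maps of a fully observed switched system. Gibson and Lamb \cite{gibson} recover the switching sequence from partial observations, for noise-free diffeomorphisms driven by a Markov chain that ignores the state. Given unlimited exact data, they cluster windows into manifolds and discard the windows where these manifolds meet. Their comparison between learned and true dynamics assumes that both are driven by the same symbols. For latent action models, agreement of the symbols is what has to be proved. We prove it for every approximately fitting model in a nonparametric class. We also allow process noise, noninvertible dynamics and policies that react to the hidden state, and we discard no window.

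\medskip\noindent\textbf{Contributions.} We set up a partially observed data-generating process (Section~\ref{sec:dgp}), desiderata that exclude entanglement in time (Section~\ref{sec:desiderata}) and an objective (Section~\ref{sec:objective}). We then exhibit three sources of unidentifiability (Section~\ref{sec:unident}). Section~\ref{sec:main} contains the main results. Theorem~\ref{thm:ident} derives exact identifiability from observability and a new \emph{splicing} property. Theorem~\ref{thm:generic} is a Takens theorem with unknown actions and unknown noise, which shows that almost every system has both properties. Corollary~\ref{cor:finite} treats finite samples, and Proposition~\ref{prop:sharp} shows that the thresholds are sharp.

\section{Identifiability analysis under partial observability}

\subsection{Data-generating process}\label{sec:dgp}

Let $\gS\subseteq\R^n$ be the set of hidden states and $\Xi\subseteq\R^e$ the set of noise values, both compact and nonempty. Let $\gA$ be a set of $k\ge2$ actions. States and frames obey
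\[
s_{t+1}=g(s_t,a_t,\xi_t),\qquad x_t=h(s_t),
\]
where $g:\gS\times\gA\times\Xi\to\gS$ and the camera $h:\gS\to\R^d$ are continuous and unknown. The case $e=0$ is that of deterministic dynamics. The noise need not be small or additive, and the policy may depend on the entire hidden history. Only frames are observed.

A \emph{trajectory} is a sequence $(s_t)$, indexed by an interval of integers, that obeys the recursion for some actions and noise values. Its \emph{video} is $(h(s_t))$. Fix an integer $L\ge1$. A \emph{clip} is a video of $2L+1$ frames, and $\gC$ is the compact set of all clips. The \emph{window at time $t$} consists of the $2L$ frames at times $[t+1-L,\,t+L]$. All distances are taken in the maximum norm.

\subsection{Desiderata}\label{sec:desiderata}

Suppose an IDM assigns codes $\hat a_t\in\hat\gA:=\{1,\dots,\hat k\}$ to a video. The meaning of a code should depend neither on the hidden state nor on neighboring codes.

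\begin{desideratum}[Temporal disentanglement]\label{des:1}
There are a map $\sigma:\hat\gA\to\gA$ and an integer $\tau$ with $|\tau|<L$ such that $a_t=\sigma(\hat a_{t-\tau})$ on every trajectory.
\end{desideratum}

\begin{desideratum}[No redundancy]\label{des:2}
The map $\sigma$ is a bijection.
\end{desideratum}

Together these give $\hat a_{t-\tau}=\sigma^{-1}(a_t)$. After a shift of the time index, this is the conjunction of the three desiderata of \cite{lachapelle}: determinism, disentanglement and informativeness. The shift cannot be avoided (Example~\ref{ex:delay}).

\medskip\noindent\textbf{Statistical efficiency.} Under Desideratum~\ref{des:1}, one of at most $2Lk^{\hat k}$ pairs $(\sigma,\tau)$ translates codes into actions without error. Take any pair consistent with $N_a$ independent labeled windows. By a union bound, with probability at least $1-\delta$ its error rate is at most $(\hat k\log k+\log(2L/\delta))/N_a$. The video can then be labeled and used for behavior cloning, as in \cite{morin}. Apart from the term $\log L$, this bound does not depend on the complexity of the dynamics, the camera or the policy.

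\subsection{A recurrent LAPO objective}\label{sec:objective}

We replace the context window of the FDM by a recurrent latent state.

\begin{definition}[Hypothesis space $\gM$]\label{def:M}
A \emph{world model} in $\gM$ consists of nonempty metric spaces $\gZ$ and $\gH$, of latent states and latent noise values, and continuous maps $\hat g:\gZ\times\hat\gA\times\gH\to\gZ$ and $\hat h:\gZ\to\R^d$, such that (i) $\gZ$ and $\gH$ are connected and (ii) $\hat g$ is onto.
\end{definition}

Condition (ii) is what we mean by stationarity: every latent state has a predecessor. It holds if some code acts invertibly. It also holds if $\gZ$ and $\gH$ are compact and $\gZ$ is the support of a stationary law. We place no bound on the latent dimension or on any Lipschitz constant.

A \emph{rollout} is a sequence $z_{t+1}=\hat g(z_t,\hat a_t,\eta_t)$, together with its codes $\hat a_t$ and its frames $\hat x_t=\hat h(z_t)$. Let $\hat\gC$ be the set of frame sequences of length $2L+1$ produced by rollouts. Given a finite set $\gD$ of training clips, the objective is the Hausdorff distance
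\begin{equation}\label{eq:objective}
\min_{\gM}\ \max\Big\{\max_{x\in\gD}\dist(x,\hat\gC),\ \sup_{\hat x\in\hat\gC}\dist(\hat x,\gD)\Big\}.
\end{equation}
The first term is the reconstruction error. The second penalizes rollouts that resemble nothing in the data. An IDM is any procedure that maps frames to a rollout reconstructing them. It need not be continuous, so vector-quantized encoders are allowed.

\begin{remark}\label{rem:laws}
Theorem~\ref{thm:ident} uses only the closeness of $\hat\gC$ and $\gC$, so it also applies to generative training. Suppose the initial latent state, the codes and the latent noise are drawn from a law with full support. If the resulting clips have the same law as the data, then $\hat\gC\subseteq\gC$, because $\gC$ is closed and the model is continuous.
\end{remark}

\subsection{Potential sources of unidentifiability}\label{sec:unident}

\begin{example}[Context windows]\label{ex:window}
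Take the fully observed deterministic setting of \cite{lachapelle}, with $\gA=\hat\gA=\Z/k\Z$, and give both networks one extra frame of context. Let $q^*$ be the continuous IDM constructed there, which puts all its mass on the true action. Define
\begin{align*}
\hat q(b\mid x_{t-1},x_t,x_{t+1})&=\textstyle\sum_c q^*(c\mid x_{t-1},x_t)\,q^*(b-c\mid x_t,x_{t+1}),\\
\hat g(x_{t-1},x_t,b)&=\textstyle\sum_c q^*(c\mid x_{t-1},x_t)\,g(x_t,b-c).
\end{align*}
These continuous maps have zero reconstruction error and zero entropy, so they minimize the objective of \cite{lachapelle}. Their codes are $\hat a_t=a_t+a_{t-1}$, a classical sliding block code \cite{hedlund}. Adding $(-1)^tc$ to each $a_t$ leaves all codes unchanged. Under a uniformly random policy, $a_t$ is therefore independent of the \emph{entire} code sequence. The theorem of \cite{lachapelle} does not apply, because the contexts $(x_{t-1},x_t)$ form a disconnected set.

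A recurrent model with state $z_t=(s_t,a_{t-1})$ can produce the same codes. Thus connectedness cannot be dropped from Definition~\ref{def:M}.
\end{example}

\begin{example}[Delay]\label{ex:delay}
Let $\gS=[-2,2]^2$, $\gA=\{\pm1\}$ and $g((u,v),a)=(v,\,u/2+a)$. The camera $h=u$ gives $x_{t+2}=x_t/2+a_t$. The camera $h=v$ gives $x_{t+2}=x_t/2+a_{t+1}$. Both systems belong to $\gM$ and have the same videos, but their actions differ by one time step.
\end{example}

\begin{example}[Actions that split]\label{ex:split}
Keep the formula for $g$ and the camera $h=u$, but take $\gS=[-6,6]^2$ and $\gA=\{\pm1,\pm3\}$. As a world model, run the two systems of Example~\ref{ex:delay} side by side, with code $\hat a_t=(b'_t,b''_t)\in\{\pm1\}^2$, and combine their frames as $\hat x_t=2x'_t+x''_t$. This model belongs to $\gM$, has $\hat k=k$ and satisfies $\hat\gC=\gC$. Yet $a_t=2b'_t+b''_{t+1}$, so Desideratum~\ref{des:1} fails. Connectedness alone therefore does not suffice, even when a window determines the action.
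\end{example}

\subsection{Main identifiability results}\label{sec:main}

Our first assumption moves the injectivity condition of \cite{lachapelle} from frames to hidden states. Without it, even the hidden trajectory would not determine the actions.

\begin{assumption}[Hidden injectivity]\label{ass:inj}
If $g(s,a,\xi)=g(s,a',\xi')$, then $a=a'$.
\end{assumption}

\begin{assumption}[Observability]\label{ass:obs}
Two trajectories on $[1-L,L]$ with the same video have the same states at times $0$ and $1$.
\end{assumption}

In Assumption~\ref{ass:obs}, the two trajectories may use different actions and noise values. To exclude Example~\ref{ex:split}, we consider two pasts and two futures that can be joined in all four ways. Four sequences $y^{ij}\in(\R^d)^{\Z}$, with $i,j\in\{1,2\}$, form a \emph{rectangle} if
\[
y^{i1}_t=y^{i2}_t\ \text{ for all $i$ and $t\le0$},\qquad y^{1j}_t=y^{2j}_t\ \text{ for all $j$ and $t\ge0$}.
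\]
We call a $2\times2$ array \emph{one-sided} if it is a function of $i$ alone or of $j$ alone.

\begin{assumption}[Splicing]\label{ass:splice}
If the videos of four trajectories on $\Z$ form a rectangle, then for every $t$ the array of their actions $(a^{ij}_t)$ is one-sided.
\end{assumption}

Under Assumption~\ref{ass:inj}, an injective camera satisfies the other two assumptions with $L=1$. The systems of Example~\ref{ex:delay} satisfy all three with $L=2$. There, the only action that could depend on both indices is $x^j_1-x^i_{-1}/2$, and it would then take at least three values.

\begin{theorem}[Identifiability]\label{thm:ident}
Under Assumptions~\ref{ass:inj}--\ref{ass:splice}, there is $\eps_0>0$, depending only on $g$, $h$ and $L$, with the following property. Take any $\hat k$ and any world model in $\gM$ such that every element of $\hat\gC$ is within $\eps_0$ of $\gC$.
\begin{enumerate}
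\item Desideratum~\ref{des:1} holds. Precisely, there are $\sigma:\hat\gA\to\gA$ and $|\tau|<L$ such that
\[
a_t=\sigma(\hat a_{t-\tau})
\]
for every trajectory and every rollout whose windows at time $t$ are within $\eps_0$ of each other.
\item If, in addition, every clip is within $\eps_0$ of some element of $\hat\gC$, then $\sigma$ is onto. Hence $\hat k\ge k$, and Desideratum~\ref{des:2} holds when $\hat k=k$.
\end{enumerate}
\end{theorem}

The next theorem shows that Assumptions~\ref{ass:obs} and~\ref{ass:splice} almost always hold. Following \cite{syc}, ``almost always'' refers to polynomial perturbations of an arbitrary system.

\begin{theorem}[Genericity]\label{thm:generic}
Let $e\le n$ and $d>4e$, and set
\[
L=\Big\lfloor\frac{n}{d-2e}\Big\rfloor+1.
\]
Let $g^0(\cdot,a,\cdot):\R^n\times\R^e\to\R^n$, for $a\in\gA$, and $h^0:\R^n\to\R^d$ be locally Lipschitz. Add to each of these $k+1$ maps its own polynomial map of degree at most $8L$. Call the result $(g^\theta,h^\theta)$, where $\theta$ lists all the coefficients. Then, for Lebesgue-almost every $\theta$, Assumptions~\ref{ass:obs} and~\ref{ass:splice} hold for all compact $\gS,\Xi$ such that $g^\theta(\gS\times\gA\times\Xi)\subseteq\gS$ and Assumption~\ref{ass:inj} holds.
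\end{theorem}

For $e=0$ and $d=1$ we get $L=n+1$, so clips of $2n+3$ scalar frames suffice. In general, $d$ counts the visible degrees of freedom. Assumptions~\ref{ass:obs} and~\ref{ass:splice} involve only equalities between frames, so they persist when $h$ is followed by any continuous injective rendering into pixels.

So far nothing has been assumed about the policy. The last assumption ensures that a fitting model exists and can be recognized from data.

\begin{assumption}[Realizability and exploration]\label{ass:real}
The sets $\gS$ and $\Xi$ are connected, $g$ is onto, and the law of a training clip has support $\gC$.
\end{assumption}

The support condition holds if the initial state has full support, the noise is drawn afresh from a law with full support, and every action always has positive probability.

\begin{corollary}[Finite samples]\label{cor:finite}
Suppose Assumptions~\ref{ass:inj}--\ref{ass:real} hold, $\hat k\ge k$ and $\eps=\eps_0/9$. Let $\gD$ consist of $N$ independent clips, each corrupted arbitrarily by at most $\eps$. There are $J,\mu>0$, depending only on the data-generating process and $L$, such that the following hold with probability at least $1-J\exp(-\mu N)$.
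\begin{enumerate}
\item Some model in $\gM$ has loss at most $3\eps$ in Problem~\eqref{eq:objective}.
\item Every model in $\gM$ with loss at most $4\eps$ reconstructs every $\eps$-corrupted clip, seen or unseen, to within $8\eps$. For each such model there are an onto map $\sigma$ and a delay $|\tau|<L$ such that every reconstruction to within $8\eps$ satisfies $a_t=\sigma(\hat a_{t-\tau})$, whenever the window at time $t$ lies in the clip.
\end{enumerate}
\end{corollary}

Thus, for almost every system with $e\le n$ and $d>4e$ that satisfies Assumption~\ref{ass:real}, \emph{the actions are identifiable from unlabeled video exactly when the hidden states determine them}. Finally, we show that the assumptions hold together on a set of positive measure and that the thresholds cannot be improved.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $n>e$. There is a nonempty $C^0$-open family of dynamics, each with a compact invariant set $\gS$, that satisfy Assumptions~\ref{ass:inj} and~\ref{ass:real} under full-support sampling. Within this family, each of the following holds on a nonempty $C^1$-open set of pairs $(g,h)$.
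\begin{enumerate}
\item If $n\ge2e$ and $1\le d\le4e$, two trajectories on $\Z$ have the same video and different actions.
\item If $e=0$ and $d\le n$, two trajectories on $\Z$ have the same frames at all times $t\le\lfloor n/d\rfloor$ and different actions $a_0$.
\end{enumerate}
\end{proposition}

By the second statement, an IDM that is always right may need all $\lfloor n/d\rfloor+1$ future frames, however much of the past it sees.

\begin{remark}[Limitations]
The tolerance $\eps_0$ comes from compactness and is not explicit. We give no efficient algorithm for Problem~\eqref{eq:objective}. Corollary~\ref{cor:finite} needs an exploring policy, whereas \cite{lachapelle,gibson} allow some actions to be unavailable in some contexts. The method of \cite{gibson} also tolerates transversal violations of Assumption~\ref{ass:inj}. Proposition~\ref{prop:sharp} concerns recovery on every video, and weaker conditions may suffice for almost every video.
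\end{remark}

\begin{thebibliography}{99}
\bibitem{alexander} Z.~Alexander, E.~Bradley, J.~Garland and J.~D.~Meiss. Iterated function system models in data analysis: detection and separation. arXiv:1108.3105, 2011.
\bibitem{vpt} B.~Baker et al. Video PreTraining (VPT): learning to act by watching unlabeled online videos. \emph{NeurIPS}, 2022.
\bibitem{genie} J.~Bruce et al. Genie: generative interactive environments. \emph{ICML}, 2024.
\bibitem{gibson} E.~Gibson and J.~S.~W.~Lamb. Learning iterated function systems from time series of partial observations. arXiv:2508.13794, 2025.
\bibitem{hata} M.~Hata. On the structure of self-similar sets. \emph{Japan Journal of Applied Mathematics} 2, 1985.
\bibitem{hedlund} G.~A.~Hedlund. Endomorphisms and automorphisms of the shift dynamical system. \emph{Mathematical Systems Theory} 3, 1969.
\bibitem{lachapelle} S.~Lachapelle. On the identifiability of latent action policies. arXiv:2510.01337, 2025.
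\bibitem{morin} S.~Morin, M.~Byeon, A.~Jolicoeur-Martineau and S.~Lachapelle. On the sample efficiency of inverse dynamics models for semi-supervised imitation learning. arXiv:2602.02762, 2026.
\bibitem{syc} T.~Sauer, J.~A.~Yorke and M.~Casdagli. Embedology. \emph{Journal of Statistical Physics} 65, 1991.
\bibitem{lapo} D.~Schmidt and M.~Jiang. Learning to act without actions. \emph{ICLR}, 2024.
\bibitem{schur} F.~Schur. Identifying latent actions and dynamics from offline data via demonstrator diversity. arXiv:2603.17577, 2026.
\bibitem{stark} J.~Stark, D.~S.~Broomhead, M.~E.~Davies and J.~Huke. Delay embeddings for forced systems. II. Stochastic forcing. \emph{Journal of Nonlinear Science} 13, 2003.
\bibitem{takens} F.~Takens. Detecting strange attractors in turbulence. In \emph{Dynamical Systems and Turbulence}, Lecture Notes in Mathematics 898, 1981.
\end{thebibliography}

\appendix
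\section*{Appendix}

We begin with Theorem~\ref{thm:ident}. The first task is to assign true actions to sequences that are only approximately videos.

Let $W_a$ be the set of videos of trajectories on $[1-L,L]$ with $a_0=a$. These sets are compact and nonempty, and they are disjoint by Assumptions~\ref{ass:inj} and~\ref{ass:obs}. Let $\gamma>0$ be the smallest distance between two of them. For a window $w$ within $\gamma/3$ of $W_a$, put $f(w):=a$. The closed $\gamma/3$-neighborhoods of the $W_a$ are disjoint, so $f$ is well defined and continuous on their union.

For $0\le\eps\le\gamma/3$, let $\gY_\eps\subseteq(\R^d)^{\Z}$ be the set of sequences in which every block of $2L+1$ consecutive frames is within $\eps$ of $\gC$. This set is closed and uniformly bounded, hence compact in the product topology. For $y\in\gY_\eps$, let $f_t(y)$ be the value of $f$ on the window of $y$ at time $t$. Each $f_t$ is continuous on $\gY_\eps$.

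\begin{lemma}\label{lem:glue}
Under Assumptions~\ref{ass:inj} and~\ref{ass:obs}, every $y\in\gY_0$ is the video of a trajectory on $\Z$ whose actions are $a_t=f_t(y)$.
\end{lemma}
\begin{proof}
For each $t$, choose a trajectory $s^{(t)}$ on $[t+1-L,\,t+1+L]$ whose frames agree with $y$. Both $s^{(t)}$ and $s^{(t+1)}$ cover the window at time $t+1$, so they agree at time $t+1$ by Assumption~\ref{ass:obs}. Put $s_t:=s^{(t)}_t$. Then $(s_t,s_{t+1})=(s^{(t)}_t,s^{(t)}_{t+1})$ is a valid transition, and its action is $f_t(y)$.
\end{proof}

\begin{lemma}\label{lem:robust}
Under Assumptions~\ref{ass:inj}--\ref{ass:splice}, there is $\eps_0\in(0,\gamma/3]$ such that $(f_t(y^{ij}))$ is one-sided for every rectangle in $\gY_{\eps_0}$ and every $|t|\le L$.
\end{lemma}
\begin{proof}
Let $B_\eps\subseteq\gY_\eps^4$ be the set of rectangles for which this fails at some $|t|\le L$. Being a rectangle is a closed condition, and the finitely many $f_t$ involved are continuous with finite range. So $B_\eps$ is compact. As $\eps\downarrow0$, these sets decrease to $B_0$, which is empty by Lemma~\ref{lem:glue} and Assumption~\ref{ass:splice}. Hence $B_{\eps_0}$ is empty for some $\eps_0>0$.
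\end{proof}

This choice of $\eps_0$ makes no reference to a world model. In the proof below, Step~1 adapts the connectedness argument of \cite{lachapelle}. Step~2 combines splicing with an overlap graph of the kind used by Hata \cite{hata} for self-similar sets.

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
Since $\hat g$ is onto, every rollout extends to all of $\Z$. By hypothesis, its frames $\hat x$ then belong to $\gY_{\eps_0}$.

\emph{Step 1: the decoded action depends only on the codes.} Put $\ell:=2L-1$ and fix the codes $\hat a_{t+1-L},\dots,\hat a_{t+L-1}$. The window of $\hat x$ at time $t$ is a continuous function of $z_{t+1-L}$ and of $\ell$ noise values. Thus $f_t(\hat x)$ is a continuous function from the connected space $\gZ\times\gH^\ell$ to $\gA$, and it is constant. We obtain a map $\varphi:\hat\gA^\ell\to\gA$ such that
\begin{equation}\label{eq:block}
f_t(\hat x)=\varphi(\hat a_{t+1-L},\dots,\hat a_{t+L-1})
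\end{equation}
for every rollout and every $t$.

\emph{Step 2: $\varphi$ cannot depend on both sides of a cut.} Fix $1\le r<\ell$ and write the argument of $\varphi$ as $(u,v)\in\hat\gA^r\times\hat\gA^{\ell-r}$. Put $t_0:=L-1-r$, so that $|t_0|\le L$. By \eqref{eq:block}, $f_{t_0}(\hat x)=\varphi(u,v)$, where $u$ lists the codes at times $-r,\dots,-1$ and $v$ lists the following $\ell-r$ codes.

Let $\gZ_u$ be the set of latent states reached by applying the codes $u$, from any initial state and with any noise. These sets are nonempty, and they cover $\gZ$ because $\hat g$ is onto. Call $u$ and $u'$ \emph{adjacent} if the closures of $\gZ_u$ and $\gZ_{u'}$ meet. This finite graph is connected. Otherwise $\gZ$ would be the union of two disjoint nonempty closed sets.

We claim that $(\varphi(u^i,v^j))$ is one-sided whenever $u^1,u^2$ are adjacent and $v^1,v^2$ are arbitrary. Choose $z$ in both closures, and points $z^i_m\in\gZ_{u^i}$ with $z^i_m\to z$ as $m\to\infty$. For each $i$ and $m$, fix a rollout on $(-\infty,0]$ that ends at $z^i_m$ and whose last codes are $u^i$. Continue it with the codes $v^j$ and then with the code $1$ forever, using one fixed noise value throughout. Let $y^{ij}_m\in\gY_{\eps_0}$ be the resulting frames.

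At times $t\le0$, these frames do not depend on $j$. At each time $t\ge0$, they converge as $m\to\infty$ to the frame generated from $z$, which does not depend on $i$. By compactness, a subsequence of $(y^{ij}_m)$ therefore converges to a rectangle $(y^{ij})$ in $\gY_{\eps_0}$. Continuity gives $f_{t_0}(y^{ij})=\varphi(u^i,v^j)$, and Lemma~\ref{lem:robust} proves the claim.

Suppose now that $\varphi(u,\cdot)$ is not constant for some $u$, and let $u'$ be adjacent to $u$. Given any $v$, choose $v'$ with $\varphi(u,v')\ne\varphi(u,v)$. The array formed from $u,u'$ and $v,v'$ is not a function of its first index alone. So it is a function of its second index alone, and $\varphi(u',v)=\varphi(u,v)$. Hence $\varphi(u',\cdot)=\varphi(u,\cdot)$, and this function is again not constant. Since the graph is connected, all the functions $\varphi(u,\cdot)$ coincide. We conclude that $\varphi$ depends on $u$ alone or on $v$ alone.

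\emph{Step 3: conclusion.} If $\varphi$ depended on two different coordinates, a cut between them would contradict Step~2. So \eqref{eq:block} reads $f_t(\hat x)=\sigma(\hat a_{t-\tau})$ for some $\sigma$ and some $|\tau|<L$. If the window of a trajectory at time $t$ is within $\eps_0\le\gamma/3$ of that of $\hat x$, then $f_t(\hat x)=a_t$ by the definition of $f$. This proves the first statement. Every action occurs as $a_0$ in some trajectory on $[1-L,L+1]$. Applying the first statement to a rollout close to its clip proves the second.
\end{proof}

We turn to Theorem~\ref{thm:generic}. A \emph{configuration} is a set of $V\le8L$ distinct states together with a set of $E\le8L$ transitions between them. Here a transition is an ordered pair $(s,s')$ with $s'=g^\theta(s,a,\xi)$ for some $a$ and $\xi$. Let $R$ be $V$ minus the number of distinct frames among these states. The next lemma says that configurations with more equations than unknowns almost never occur. Its proof uses the interpolation and dimension-counting method of \cite{syc}.

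\begin{lemma}\label{lem:count}
For almost every $\theta$, every configuration with states in $\R^n$ and noise values in $\R^e$ satisfies
\begin{equation}\label{eq:count}
dR\ \le\ (n-e)(V-E)+eV.
\end{equation}
\end{lemma}
\begin{proof}
Inequality \eqref{eq:count} is equivalent to $q\le nV+eE$, where $q:=nE+dR$. Number the states of a configuration, and choose an action and a noise value that realize each transition. Its \emph{type} consists of the resulting directed graph on $\{1,\dots,V\}$, the action on each edge, and the partition of the vertices into classes with equal frames. There are finitely many types. It suffices to fix one with $q>nV+eE$ and show that the parameters $\theta\in\R^P$ realizing it form a null set.

Let $\omega\in\R^{nV+eE}$ list the states and the noise values. Each edge imposes $n$ scalar equations. Each vertex other than the first in its class imposes $d$ more, saying that its frame equals that of the first. These $q$ equations have the form
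\[
A(\omega)\theta=b(\omega),
\]
where $A$ is polynomial and $b$ is locally Lipschitz.

At a realization, the states are distinct. Different edges have different inputs $(s,a,\xi)$, since equal inputs would give equal sources and equal targets. Polynomials of degree at most $8L$ take arbitrary values at any $8L$ distinct points. So $\theta$ controls the values of $g^\theta$ at the $E$ inputs and of $h^\theta$ at the $V$ states independently, and $A(\omega)$ has rank $q$.

Hence, for some set $I$ of $q$ columns, the submatrix $A_I(\omega)$ is invertible and
\[
\theta_I=A_I(\omega)^{-1}\big(b(\omega)-A_{I^c}(\omega)\theta_{I^c}\big).
\]
For each of the finitely many $I$, this places $\theta$ in a locally Lipschitz image of an open subset of $\R^{nV+eE+P-q}$. That dimension is less than $P$, so the image is null.
\end{proof}

Fix $\theta$ as in Lemma~\ref{lem:count}. Call a state \emph{lone} if no other state of the configuration has the same frame, and let $U$ be the number of lone states. A class of $c\ge2$ states with equal frames contributes $c-1\ge c/2$ to $R$, so $V\le2R+U$. It follows that
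\begin{equation}\label{eq:nocycle}
\text{no configuration has}\quad E\ge V,\quad R\ge1\quad\text{and}\quad U\le2R.
\end{equation}
Indeed, \eqref{eq:count} and $e\le n$ would give $dR\le eV\le4eR$, contradicting $d>4e$.

We view a configuration as an undirected multigraph with one edge per transition. If it is connected, then either $E\ge V$, or it is a tree and $E=V-1$. A walk is \emph{reduced} if it never traverses an edge and then immediately traverses the same edge in the opposite direction. Following a trajectory forward, or following it backward, gives a reduced walk. In a tree, a reduced walk never revisits a vertex.

\begin{lemma}\label{lem:interval}
If two trajectories on an interval of at most $4L$ times have the same video, then the times at which their states agree form an interval, possibly empty.
\end{lemma}
\begin{proof}
Otherwise they agree at times $c$ and $c'\ge c+2$ and differ at all times in between. Take the configuration they form on $[c,c']$. It is connected. Going forward along one trajectory and back along the other is a closed reduced walk, so $E\ge V$. Also $R\ge1$, and only the states at times $c$ and $c'$ can be lone. This contradicts \eqref{eq:nocycle}.
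\end{proof}

\begin{lemma}\label{lem:obs}
Assumption~\ref{ass:obs} holds.
\end{lemma}
\begin{proof}
The definition of $L$ gives $(d-2e)L>n$. Let $s,s'$ be trajectories on $[1-L,L]$ with the same video, and let $I$ be the interval of times at which they agree. Suppose $\{0,1\}\not\subseteq I$.

If $I$ is empty, take the configuration formed by both trajectories. No state is lone, so $R\ge V/2$, and \eqref{eq:count} gives
\[
(d/2-e)V\le(n-e)(V-E).
\]
In particular $V-E\ge1$. At least $V-E$ components are trees. Each such tree contains a whole trajectory, whose $2L$ states are then distinct. Hence $V\ge2L(V-E)$. This gives $(d-2e)L\le n-e$, a contradiction.

If $I$ is not empty, then $\max I\le0$ or $\min I\ge1$. In the first case, let $c:=\max I$ and restrict both trajectories to $[c,c+L]$. In the second, let $c:=\min I$ and restrict them to $[c-L,c]$. The resulting configuration is connected, with $R\ge1$ and $U\le1$. By \eqref{eq:nocycle}, it is a tree. The walk that follows $s$ from the far end to time $c$, and then follows $s'$ out to the far end, is reduced. So $V=2L+1$ and $E=2L$. There are at most $L+1$ distinct frames, so $R\ge L$. Now \eqref{eq:count} gives $dL\le n+2eL$, again a contradiction.
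\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
It remains to prove Assumption~\ref{ass:splice}. Let $s^{ij}$ be four trajectories on $\Z$ whose videos $x^{ij}$ form a rectangle. We show that there is a time $c$ such that
\begin{equation}\label{eq:cross}
s^{i1}_t=s^{i2}_t\ \text{ for all $i$ and $t\le c$},\qquad s^{1j}_t=s^{2j}_t\ \text{ for all $j$ and $t\ge c$}.
\end{equation}
By Assumption~\ref{ass:inj}, $a^{ij}_t$ then depends only on $i$ for $t<c$ and only on $j$ for $t\ge c$, as required.

Define the branching and merging times
\[
\beta_i:=\sup\{c: s^{i1}_t=s^{i2}_t\text{ for all }t\le c\},\qquad
\alpha_j:=\inf\{c: s^{1j}_t=s^{2j}_t\text{ for all }t\ge c\}.
\]
Lemma~\ref{lem:obs}, applied to the windows contained in $(-\infty,0]$ and in $[0,\infty)$, gives $\beta_i\ge1-L$ and $\alpha_j\le L-1$.

\emph{Case 1: $\alpha_j\le\beta_i$ for some $i,j$.} Relabel so that $i=j=1$, and choose an integer $c$ with $\alpha_1\le c\le\beta_1$. Then $s^{12}=s^{11}$ up to time $c$, and $s^{21}=s^{11}$ from time $c$ on. In particular $s^{21}_c=s^{12}_c$. Following $s^{21}$ up to time $c$ and $s^{12}$ afterwards therefore gives a trajectory $\tilde s$.

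Every rectangle satisfies $x^{11}_t+x^{22}_t=x^{12}_t+x^{21}_t$ for all $t$. Hence $x^{22}_t=x^{21}_t$ for $t\le c$, and $x^{22}_t=x^{12}_t$ for $t\ge c$. So $\tilde s$ and $s^{22}$ have the same video, and they are equal by Lemma~\ref{lem:obs}. This proves \eqref{eq:cross}.

\emph{Case 2: $\beta_i<\alpha_j$ for all $i,j$.} We show that this cannot happen. All four times now lie in $[1-L,L-1]$. Form a configuration from the four trajectories, restricting $s^{ij}$ to
\[
[\min(\beta_i,0),\ \max(\alpha_j,0)].
\]
It has fewer than $8L$ states and fewer than $8L$ transitions.

Start at time $\beta_1$. Walk forward along $s^{11}$ to time $\alpha_1$, backward along $s^{21}$ to time $\beta_2$, forward along $s^{22}$ to time $\alpha_2$, and backward along $s^{12}$ to time $\beta_1$. This walk is closed, and each of its four segments has positive length. It is reduced at the turns by the definitions of $\alpha_j$ and $\beta_i$. So the configuration is connected and is not a tree, which gives $E\ge V$.

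By Lemma~\ref{lem:interval},
\begin{equation}\label{eq:partners}
s^{i1}_t\ne s^{i2}_t\ \text{ for }\beta_i<t\le0,\qquad s^{1j}_t\ne s^{2j}_t\ \text{ for }0\le t<\alpha_j.
\end{equation}
Each pair in \eqref{eq:partners} lies in the configuration and has equal frames. For all $i,j$ we have $\beta_i<0$ or $\alpha_j>0$, so no state $s^{ij}_0$ is lone, and $R\ge1$. By \eqref{eq:partners}, the only states that can be lone are $s^{i1}_{\beta_i}$ with $\beta_i<0$ and $s^{1j}_{\alpha_j}$ with $\alpha_j>0$. Thus $U\le4$. On the other hand, \eqref{eq:nocycle} forces $U>2R$. Therefore $R=1$ and $U\ge3$.

Since $R=1$, exactly one pair $\{u,v\}$ of distinct states in the configuration has equal frames. Since $U\ge3$, some $\beta_i$ is negative and some $\alpha_j$ is positive. For these indices, \eqref{eq:partners} gives
\[
\{s^{i1}_{\beta_i+1},\,s^{i2}_{\beta_i+1}\}=\{u,v\}=\{s^{1j}_{\alpha_j-1},\,s^{2j}_{\alpha_j-1}\}.
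\]
So $(s^{i1}_{\beta_i},u,s^{1j}_{\alpha_j})$ and $(s^{i1}_{\beta_i},v,s^{1j}_{\alpha_j})$ are trajectories with the same video. They agree at both ends and differ in the middle, contradicting Lemma~\ref{lem:interval}.
\end{proof}

The finite-sample guarantee needs no bound on the complexity of $\gM$, because $\eps_0$ is the same for all models.

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Cover $\gC$ by $J$ open balls of radius $\eps$ with centers in $\gC$. By Assumption~\ref{ass:real}, each has probability at least some $\mu>0$. With probability at least $1-J\exp(-\mu N)$, each ball contains a training clip before corruption. On this event, every clip is at distance less than $3\eps$ from $\gD$.

The true system belongs to $\gM$, after duplicating an action if $\hat k>k$. Its loss is at most $3\eps$, which proves the first statement.

Now take a model with loss at most $4\eps$. Every element of $\hat\gC$ is within $5\eps$ of $\gC$, and every clip is within $7\eps$ of some element of $\hat\gC$. So both parts of Theorem~\ref{thm:ident} apply, and every corrupted clip has a reconstruction within $8\eps$. Any such reconstruction is within $9\eps=\eps_0$ of the uncorrupted clip. Theorem~\ref{thm:ident} then gives $a_t=\sigma(\hat a_{t-\tau})$.
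\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
\emph{The family.} Let $\gA=\{\pm1\}^{n-e}$, $\Xi=[-1,1]^e$, $K=[-12,12]^n$ and $B=[-2,2]^n$. Consider all maps
\[
g(s,a,\xi)=0.9\,s+(a,\xi)+\rho(s,a,\xi),
\]
where $\rho$ is continuous and $\|\rho\|<1/5$ on $K\times\gA\times\Xi$. Different actions give successors at distance at least $8/5$, so Assumption~\ref{ass:inj} holds. Write $F(X):=g(X\times\gA\times\Xi)$. Since $F(K)\subseteq K$, the compact sets $F^m(K)$ decrease to a set $\gS$, and $F(\gS)=\gS$ by compactness.

Suppose $\|y-(a,\xi)\|\le1$. The map $s\mapsto(y-(a,\xi)-\rho(s,a,\xi))/0.9$ sends $B$ into $B$. By Brouwer's fixed point theorem, $y=g(s,a,\xi)$ for some $s\in B$. Every $y\in B$ admits such a pair $(a,\xi)$, so $B\subseteq F(B)$ and hence $B\subseteq\gS$. For $y=0$, every pair $(a,0)$ works. Thus the sets $g(F^m(K)\times\{a\}\times\Xi)$ all contain $0$, and by induction each $F^m(K)$ is connected. A decreasing intersection of compact connected sets is connected, so Assumption~\ref{ass:real} holds under full-support sampling.

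Below, $a:=(1,\dots,1)\in\gA$ and $w:=(a,0)\in\R^n$. We use the fact that a zero of a $C^1$ map at which the derivative is onto persists, at a nearby point, under $C^1$-small perturbations.

\emph{First statement.} Put $u:=g(s,a,\xi_1)$ and $v:=g(s,-a,\xi_2)$, and define
\[
\Psi(s,\xi_1,\dots,\xi_4):=\big(g(u,-a,\xi_3)-g(v,a,\xi_4),\ h(u)-h(v)\big).
\]
Choose a smooth $g$ in the family with $g(0,\pm a,0)=\pm w$ and $g(\pm w,\mp a,0)=0$. This only requires $\|\rho\|\le0.1$ at these four distinct inputs. Using bump functions with small support, we may also prescribe the derivatives of $g$ there. Choose a smooth $h$ with $h(w)=h(-w)$. Then $\Psi(0)=0$.

Since $n\ge2e$, there are injective linear maps $Q_1,Q_2:\R^e\to\R^n$ whose ranges meet only at $0$. Writing dots for tangent vectors, prescribe the derivatives so that
\[
\dot u=\dot s+Q_1\dot\xi_1,\qquad \dot v=\dot s+Q_2\dot\xi_2,\qquad \dot\Psi_1=\dot u+Q_1\dot\xi_3-Q_2\dot\xi_4.
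\]
The derivative of the first component $\Psi_1$ is onto, so its kernel has dimension $4e$. On this kernel, $\dot u=\dot v=0$ forces all $\dot\xi_i=0$ and $\dot s=0$. Hence $(\dot u,\dot v)$ ranges over a space of dimension $4e\ge d$. Choose the derivatives of $h$ at $\pm w$ so that $Dh(w)\dot u-Dh(-w)\dot v$ maps this space onto $\R^d$. Then $D\Psi(0)$ is onto.

Every nearby pair $(g,h)$ therefore has a zero of $\Psi$ with $s\in B\subseteq\gS$ and all $\xi_i\in\Xi$. This gives two trajectories of two steps with the same endpoints, the same frames and different actions. Extend them by a common past and a common future.

\emph{Second statement.} Take $\rho=0$ and $m:=\lfloor n/d\rfloor$. From a state $s$, repeating the action $a$ or the action $-a$ gives
\[
s^\pm_t=0.9^t s\pm c_tw,\qquad c_t:=10(1-0.9^t).
\]
The $2m$ points $\pm c_tw$, for $1\le t\le m$, are distinct. Choose a smooth $h$ such that $h(c_tw)=h(-c_tw)$, $Dh(-c_tw)=0$, and $Dh(c_tw)$ is the projection onto the $t$-th block of $d$ coordinates. The map $s\mapsto(h(s^+_t)-h(s^-_t))_{t=1}^m$ vanishes at $0$, and its derivative there is onto. For every nearby pair $(g,h)$, the corresponding map has a zero $s\in B$. Giving the two trajectories from $s$ a common past completes the proof.
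\end{proof}

\end{document}
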